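\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Divergence times and long memory]{Identifiable divergence times and long memory in rates--across--sites models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a rates--across--sites model each site evolves at its own speed. An example of Evans and Warnow shows that divergence times can be unidentifiable when these speeds are unrestricted. We show that the outcome depends on how the true speeds are arranged along the sequence, and we locate the threshold. Let the true rate at site $i$ be $e^{G_i}U_i$, where the $U_i$ are independent gamma variables and $G$ is any stationary Gaussian sequence. Allow competing models to use any rates whatsoever. If the covariances of $G$ are not absolutely summable, then the tree and all relative edge-lengths are identifiable, for every reversible substitution model and any four or more taxa. If the covariances also tend to zero, then confidence sets that are valid for every sequence of rates shrink to the truth. If the covariances are absolutely summable, then for generic edge-lengths all nearby edge-lengths, combined with suitable stationary rates, give exactly the same distribution for the entire alignment.
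\end{abstract}

\maketitle

\section{Introduction}

Divergences in a phylogeny are dated by fitting a Markov model of substitution to an alignment, reading off the relative edge-lengths, and calibrating against external evidence. The procedure presupposes that the relative edge-lengths are identifiable, that is, determined by the distribution of the data.

The best known obstacle is that sites evolve at different speeds. The {\em rates--across--sites} model multiplies all edge-lengths at site $i$ by an unknown rate $R_i$. One would prefer to assume nothing about these rates, but in practice they are taken to be independent gamma variables. Identifiability within that family was established by Allman, An\'e and Rhodes \cite{AAR08}; see also \cite{WS10, CH11}.

Outside a parametric family the known results for small trees are negative. Steel, Sz\'ekely and Hendy \cite{SSH94} showed that suitable rate distributions make different topologies indistinguishable. Evans and Warnow \cite{EW04} showed, for a clock-like tree with three taxa and a known root state, that a divergence time can be unidentifiable for smooth rate distributions arbitrarily close to any gamma distribution. They observed that the same must then be true of the larger model in which the rates are arbitrary. The strongest positive result we know of for nonparametric rates is that of Mossel and Roch \cite{MR13}. They recover the topology when the rates are independent, the edge-lengths lie in a fixed interval, and the number of taxa is sufficiently large.

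All of this work treats the sites as independent and identically distributed. Real rates are correlated along the sequence \cite{Yan95, FC96}, and mutation rates vary at scales ranging from single sites to whole chromosomes \cite{HE11}. The observation of Evans and Warnow shows that {\em some} rate sequences leave the dates undetermined when the rates are treated as arbitrary. It leaves open which ones do.

In this paper we answer that question for the gamma model multiplied by a lognormal regional factor with an arbitrary correlation structure. The dividing line is the classical one between short and long memory. When the covariances of the regional log-rate are not absolutely summable, the tree and its relative edge-lengths are identifiable against all competing rate sequences. Four taxa suffice, as does the configuration of \cite{EW04}, and no edge-lengths are exceptional. When the covariances are absolutely summable, generic edge-lengths can be moved in every direction without changing the distribution of the alignment, and the topology can be lost as well. The threshold does not involve the number of taxa, the rate matrix, the gamma shape, or the amplitude of the regional variation. In particular, two models with the same distribution for a single site can lie on opposite sides of it.

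Dependence is known to help identifiability in nonparametric hidden Markov models \cite{GCR16, GLL20}. Those theorems restrict both the true model and its competitor. Here the competitor's rates need not be Markovian, stationary, or even random. Consequently the inferences require no belief in the gamma or the lognormal distribution. We construct confidence sets that are valid for every sequence of rates, and long memory is only needed to make them shrink.

The reason for the threshold is as follows. At very slow sites multiple substitutions are negligible, so substitution counts are proportional to edge-lengths. This has long motivated the use of slow sites in practice \cite{BP99}. Each conserved neighbor of a site is evidence that the site is slow, and the weight of that evidence is governed by the covariance between the two. If the covariances are not summable, the accumulated evidence is unbounded, much as in entropic repulsion for Gaussian fields \cite{BDZ95}. The absence of homoplasy at the sites selected in this way then forces any competing model to agree that they are slow. We express this through linear inequalities, in the spirit of the linear tests of \cite{SV07}.

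The converse is harder. It is easy to reproduce the data on altered edge-lengths with a {\em signed} distribution for the rates, and the difficulty is to make that distribution positive for arbitrarily many dependent sites. A related problem for binary Markov random fields was solved by Hajek and Berger \cite{HB87}. Our field is unbounded and not Markovian. We use a Gaussian change of variables to turn the problem into one about a dilute lattice gas, and treat that by a version of the method of \cite{GM68}.

We should be clear about the limits of the positive result. It says what can be learned from long alignments, and we show that the convergence is necessarily slower than any power of their length. Whether a particular genome has long memory in its rates is an empirical matter.

Section \ref{section:basics} describes the model and Section \ref{section:dichotomy} states the results. The long memory case is treated in Section \ref{section:long} and the short memory case in Section \ref{section:short}. Section \ref{section:conclusion} discusses what remains to be done.

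\section{Basics}
\label{section:basics}

We fix $n$ taxa and a finite set of at least two character states. Throughout, either $n \ge 4$, or $n=3$ and there are at least three states. By a {\em tree} we mean a finite unrooted tree in which the taxa label distinct vertices and every vertex of degree at most two is labelled. Each edge splits the taxa into two non-empty sets. There are at most $2n-3$ edges, different edges give different splits, and the splits determine the tree \cite[Chapter 3]{SS03}.

A {\em parameter} is a triple $\theta=(T,t,Q)$. Here $T$ is a tree, $t=(t_e)$ is a vector of positive edge-lengths, and $Q$ is an irreducible reversible rate matrix. We write $\pi$ for the stationary distribution of $Q$ and normalize so that $-\sum_x \pi(x)Q(x,x)=1$. A site with rate $r \ge 0$ starts from $\pi$ at any vertex and has transition matrix $\exp(r t_e Q)$ on the edge $e$. A {\em pattern} $\chi$ is an assignment of states to the taxa, and $p_\theta(\chi \mid r)$ is its probability. The {\em Neyman model} is the symmetric two-state case.

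A {\em rate sequence} is a sequence $(R_i)_{i \in \bZ}$ of non-negative random variables with an arbitrary joint distribution. Deterministic sequences are included. Given the rates, the columns $X_i$ of the alignment are independent, and $X_i$ has distribution $p_\theta(\cdot \mid R_i)$. We write $X_i(a)$ for the state of taxon $a$.

A common factor can always be moved between the rates and the edge-lengths. We therefore call two parameters {\em similar} if they have the same tree and proportional edge-lengths. The molecular clock restricts $t$ to a linear subspace, and under the clock a similarity class and one calibration determine all the divergence times.

The example of \cite{EW04} is the Neyman model with $n=4$, the fourth taxon being placed at the root. By symmetry, observing the root state is equivalent to fixing it.

The true rates will be
\begin{equation}
\label{eq:rates}
R_i = e^{G_i} U_i.
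\end{equation}
The $U_i$ are independent gamma variables with shape $\alpha>0$ and, without loss of generality, scale $1$. The sequence $(G_i)$ is independent of $(U_i)$ and is centered, stationary and Gaussian, with covariance $c(h)=\bE[G_0G_h]$. We say that the rates have {\em long memory} if $\sum_{h \in \bZ}|c(h)|=\infty$, and {\em short memory} otherwise. Autoregressive sequences have short memory, as does the usual gamma model $G=0$. Fractional Gaussian noise with Hurst index greater than $\frac12$ has long memory.

\section{The dichotomy}
\label{section:dichotomy}

\begin{theorem}
\label{thm:main}
Let the alignment be generated by $\theta=(T,t,Q)$ and the rates \eqref{eq:rates}.
\begin{itemize}
\item[(a)] Suppose the rates have long memory. If a parameter $\theta'$ and any rate sequence give the alignment the same distribution, then $\theta'$ is similar to $\theta$.
\item[(b)] Suppose the rates have short memory. Let $L$ be a linear space of edge-length vectors for $T$ that contains a positive vector. There is a finite union of proper subspaces of $L$ such that the following holds for positive $t \in L$ outside this union. For every $t' \in L$ sufficiently close to $t$, there is a stationary mixing rate sequence that, together with $(T,t',Q)$, gives the alignment the same distribution.
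\item[(c)] Suppose the rates have short memory and $Q$ is the Neyman matrix. There are an open set $O \ne \emptyset$ of pendant edge-lengths and a number $\eta>0$ with the following property. If $(T,t)$ and $(T',t')$ are any binary trees with the taxa at their leaves, pendant lengths in $O$, and interior lengths less than $\eta$, then some stationary mixing rate sequence, together with $(T',t',Q)$, gives the alignment the same distribution.
\end{itemize}
\end{theorem}

In (b) one may take for $L$ all edge-length vectors or only the clock-like ones. Whenever $\dim L \ge 2$, the relative edge-lengths are unidentifiable. Part (a) can be turned into inference from a single alignment.

\begin{theorem}
\label{thm:confidence}
For each $0<\varepsilon<1$ there are sets of parameters $\cC_k$, depending only on $X_1,\ldots,X_k$, with the following properties.
\begin{itemize}
\item[(a)] For every parameter $\theta$ and every rate sequence,
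\[
\bP\{\theta \in \cC_k \text{ for all } k\} \ge 1-\varepsilon.
\]
\item[(b)] Suppose the alignment is generated by $\theta$ and rates \eqref{eq:rates} with long memory and $c(h) \to 0$. If $\Theta$ is a compact set of parameters none of which is similar to $\theta$, then almost surely $\cC_k \cap \Theta = \emptyset$ for all large $k$.
\end{itemize}
\end{theorem}

Under short memory, by contrast, any sets satisfying (a) must retain each alternative in Theorem \ref{thm:main}(b) and (c) forever, with probability at least $1-\varepsilon$.

\section{Long memory}
\label{section:long}

For a function $f$ on patterns, put $f_\theta(r)=\sum_\chi f(\chi)p_\theta(\chi \mid r)$. We first show that the behavior of $\theta$ at small rates cannot be imitated by a dissimilar parameter at any mixture of rates.

\begin{lemma}
\label{lem:separate}
Suppose $\theta'$ is not similar to $\theta$. There is a rational-valued function $f$, vanishing on the constant patterns, such that $\frac{d}{dr}f_\theta(0)<0$, while $f_{\theta''}(r) \ge 0$ for all $r \ge 0$ and all $\theta''$ in a neighborhood of $\theta'$.
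\end{lemma}

\begin{proof}
For $r>0$, let $u_\theta(r)$ be the distribution $p_\theta(\cdot \mid r)$ conditioned on the pattern being non-constant. For non-constant $\chi$ we have $p_\theta(\chi \mid r)=r\,v_\theta(\chi)+O(r^2)$. Here $v_\theta(\chi)=t_e\pi(x)Q(x,y)$ if $\chi$ equals $x$ on one side of an edge $e$ and $y$ on the other, and $v_\theta(\chi)=0$ if there is no such edge. As $r \to \infty$, the taxa become independent with distribution $\pi$. Both limits are locally uniform in $\theta$. Hence $u_\theta(r)$ extends to a jointly continuous function of $\theta$ and $r \in [0,\infty]$, with $u_\theta(0)=v_\theta/\sum_e t_e$. For $r \in (0,\infty]$ it charges every non-constant pattern.

The total mass that $u_\theta(0)$ gives to the patterns inducing the split of $e$ is $t_e/\sum_{e'}t_{e'}$. Thus $u_\theta(0)$ determines the similarity class of $\theta$, and $u_\theta(0) \ne u_{\theta'}(0)$. Choose a function $f_0$ on the non-constant patterns with
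\[
\langle f_0,u_\theta(0)\rangle<0<\langle f_0,u_{\theta'}(0)\rangle.
\]

There is a non-constant pattern $\chi^*$ with $v_\theta(\chi^*)=0$. If there are at least three states, take a pattern that uses three of them. Otherwise $n \ge 4$, and some of the $2^{n-1}-1>2n-3$ splits do not occur in $T$.

Put $f=f_0+M\one_{\chi^*}$ with $M>0$. The value of $\langle f,u_\theta(0)\rangle$ does not depend on $M$. For some $\delta>0$ we have $\langle f_0,u_{\theta'}(r)\rangle>0$ on $[0,\delta]$, and $u_{\theta'}(r)(\chi^*)$ is bounded away from zero on $[\delta,\infty]$. So $\langle f,u_{\theta'}(r)\rangle>0$ on all of $[0,\infty]$ when $M$ is large. By compactness, the strict inequalities survive small changes of $f$ and of $\theta'$. Take $f$ rational and extend it by zero.
\end{proof}

We next show that long memory makes slow sites detectable. Fix $x>0$ and put
\[
\ell(z)=\bE[\exp(-xe^zU_0)]=(1+xe^z)^{-\alpha}, \qquad V=\log \ell.
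\]
Then $V$ is concave, $V'<0$, and $|V(z)| \le \alpha x e^z$. For a finite set $A \subset \bZ$, let $\bP_A$ be the probability measure with density proportional to $\prod_{i \in A}\ell(G_i)$ with respect to $\bP$.

We use the following case of the Brascamp--Lieb inequality \cite{BL76}: reweighting a Gaussian vector by a positive log-concave function does not increase the variance of any coordinate. If $\bE_*$ denotes expectation under such a reweighting, then
\begin{equation}
\label{eq:BL}
\operatorname{Var}_*(G_i) \le c(0), \qquad
\bE_*[e^{2G_i}] \le \exp\{2\bE_*[G_i]+2c(0)\}.
\end{equation}
The second bound follows from the first, because the second derivative of $\lambda \mapsto \log \bE_*[e^{\lambda G_i}]$ is the variance of $G_i$ under another log-concave reweighting.

\begin{lemma}
\label{lem:slow}
Under long memory, $\inf_{A \not\ni 0}\bE_A[e^{2G_0}]/\bE_A[e^{G_0}]=0$.
\end{lemma}

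\begin{proof}
By \eqref{eq:BL} and Jensen's inequality, it suffices to prove that $\inf_{A \not\ni 0}\bE_A[G_0]=-\infty$. Suppose not. By stationarity there is an $M$ such that $\bE_A[G_i] \ge -M$ whenever $i \notin A$.

Now let $i \in A$. For $0 \le s \le 1$, let $m(s)$ be the mean of $G_i$ when $\bP_{A \setminus \{i\}}$ is reweighted by $\ell(G_i)^s$. Then $m'(s)$ is the covariance of $G_i$ and $V(G_i)$ under that measure. The Cauchy--Schwarz inequality and \eqref{eq:BL} give
\[
|m'(s)| \le Ce^{m(s)}, \qquad C=\alpha x\, c(0)^{1/2}e^{c(0)}.
\]
Hence $e^{-m(1)} \le e^{-m(0)}+C$, which gives $\bE_A[G_i] \ge -\log(e^M+C)$. By Chebyshev's inequality there is an $M'$, not depending on $A$ or $i$, such that $\bP_A\{G_i \ge -M'\} \ge \frac12$. Since $V'$ is negative and non-increasing,
\[
\bE_A[V'(G_i)] \le \tfrac12 V'(-M')<0 \qquad \text{for all } A \text{ and all } i \in A.
\]

Take $A=\{i : 0<|i| \le N,\ c(i)>0\}$. Gaussian integration by parts gives
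\begin{equation}
\label{eq:parts}
\bE_A[G_0]=\sum_{i \in A}c(i)\,\bE_A[V'(G_i)] \le \tfrac12V'(-M')\sum_{i \in A}c(i).
\end{equation}
The sums $\sum_{|h|<N}(1-|h|/N)c(h)$ are variances and so are non-negative. If the positive part of $c$ were summable, the negative part would therefore be summable too, contrary to long memory. Thus the right side of \eqref{eq:parts} tends to $-\infty$ as $N \to \infty$, a contradiction.
\end{proof}

Fix two distinct taxa $a$ and $b$. A {\em test} is a statistic
\[
F=f(X_0)\prod_{i \in A}\varphi(X_i(a))\,\varphi(X_i(b)),
\]
where $A$ is a finite subset of $\bZ \setminus \{0\}$, and $f$ and $\varphi$ take rational values in $[-1,1]$. Call it {\em admissible} for $\theta'$ if $f_{\theta'}(r) \ge 0$ for all $r \ge 0$.

Let $d'$ be the distance from $a$ to $b$ under $\theta'$. At rate $r$, the mean of $\varphi(X_i(a))\varphi(X_i(b))$ is $\langle \varphi,e^{rd'Q'}\varphi\rangle_{\pi'}$, which is non-negative by reversibility. Conditioning on the rates, we obtain:
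\begin{equation}
\label{eq:admissible}
\begin{gathered}
\text{under $\theta'$ and any rate sequence, every shift of a test}\\
\text{that is admissible for $\theta'$ has non-negative mean.}
\end{gathered}
\end{equation}

\begin{proposition}
\label{prop:test}
Let the alignment be generated by $\theta$ and rates \eqref{eq:rates} with long memory. If $\theta'$ is not similar to $\theta$, there is a test $F$ with $\bE[F]<0$ that is admissible for all parameters in a neighborhood of $\theta'$.
\end{proposition}

\begin{proof}
Take $f$ from Lemma \ref{lem:separate}. The function $f_\theta$ is a finite linear combination of functions $e^{-\lambda r}$ with $\lambda \ge 0$, so its second derivative is bounded on $[0,\infty)$. Hence $f_\theta(r) \le -a_1r+a_2r^2$ for some $a_1,a_2>0$ and all $r \ge 0$.

For the moment, let $\varphi$ be an eigenfunction of $Q$ with eigenvalue $-\lambda<0$ and unit norm in $L^2(\pi)$. Let $d$ be the distance from $a$ to $b$ under $\theta$. Given $G$, the mean of $\varphi(X_i(a))\varphi(X_i(b))$ is $\ell(G_i)$ with $x=\lambda d$. Therefore
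\[
\bE[F] \le \bE\Big[\prod_{i \in A}\ell(G_i)\Big]
\Big(-a_1\bE[U_0]\,\bE_A[e^{G_0}]+a_2\bE[U_0^2]\,\bE_A[e^{2G_0}]\Big).
\]
By Lemma \ref{lem:slow}, this is negative for some $A$. With $A$ and $f$ fixed, $\bE[F]$ is continuous in $\varphi$, so we may replace $\varphi$ by a nearby rational function. Finally, multiply $f$ and $\varphi$ by small positive rationals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $\theta'$ were not similar to $\theta$, the test in Proposition \ref{prop:test} would contradict \eqref{eq:admissible}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:confidence}]
Enumerate the tests as $F_1,F_2,\ldots$, and suppose that $F_j$ involves only the sites in $[-h_j,h_j]$. For $k>4h_j$, let $\bar F_{jk}$ be the average of the shifts of $F_j$ centered at $h_j+1,\ldots,k-h_j$, and put
\[
\delta_{jk}=(2h_j+1)\sqrt{8k^{-1}\log(2^{j+1}k^2/\varepsilon)}.
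\]
Let $\cC_k$ consist of the parameters $\theta'$ such that $\bar F_{jk} \ge -\delta_{jk}$ whenever $k>4h_j$ and $F_j$ is admissible for $\theta'$.

For (a), condition on the rates, so that the columns are independent. McDiarmid's inequality \cite{McD89} says that a function of $k$ independent variables, each of which can change it by at most $\Delta$, falls below its mean by more than $\delta$ with probability at most $\exp(-2\delta^2/(k\Delta^2))$. For $\bar F_{jk}$ we may take $\Delta=4(2h_j+1)/k$. By \eqref{eq:admissible}, if $F_j$ is admissible for the true parameter then
\[
\bP\{\bar F_{jk}<-\delta_{jk}\} \le \varepsilon\, 2^{-j-1}k^{-2}.
\]
The sum over $j$ and $k$ is less than $\varepsilon$.

For (b), Proposition \ref{prop:test} and compactness give finitely many tests with negative mean such that each member of $\Theta$ has one of them admissible. Since $c(h) \to 0$, the sequence $G$ is mixing, and hence so is the alignment. For each of these tests, $\bar F_{jk} \to \bE[F_j]<0$ almost surely by the ergodic theorem, while $\delta_{jk} \to 0$.
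\end{proof}

\medskip
\noindent
{\bf Remark.} Neither the gamma nor the Gaussian distribution is essential in this direction. The proofs above apply whenever $U_0>0$, $\bE[U_0^2]<\infty$, and $\ell$ is log-concave. This includes constant $U_0$, that is, purely lognormal rates.

Theorem \ref{thm:main}(a) also holds for $R_i=S_iU_i$, with $(S_i)$ any sequence independent of $(U_i)$, provided there are arbitrarily small $s>0$ for which
\[
\limsup_{m \to \infty} m^{-1}\log\bP\{s \le S_i \le 2s \text{ for } 1 \le i \le m\}=0.
\]
To see this, take $f$ from Lemma \ref{lem:separate} and $s$ small. The conditional mean of $f(X_i)$ given $S_i \in [s,2s]$ is then at most some $-\delta<0$. So the probability that $\sum_{i=1}^m f(X_i) \le -\delta m/2$ does not decay exponentially. Under $\theta'$ and any rates it does, by McDiarmid's inequality. An example is a regional factor that is constant on independent blocks, with power-law block lengths and a positive density near zero.

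\section{Short memory}
\label{section:short}

Write $\Sigma_\delta=\{z \in \mathbb{C} : |\Im z|<\delta\}$. Fix distinct numbers $x_0=0$ and $x_1,\ldots,x_D>0$. In the application, the pattern probabilities will be linear combinations of the functions $e^{-x_jr}$.

Our first step is to replace the conditional density of $R_i$ given $G_i$ by one that has the same integrals against these functions, but whose logarithm is Lipschitz in $G_i$, uniformly in the rate. The gamma density itself has too light a tail for this.

\begin{lemma}
\label{lem:kernel}
There are a constant $\Lambda \ge 1$ and a continuous, nowhere vanishing function $\kappa$ on $\Sigma_{1/4} \times (0,\infty)$ such that $\kappa(z,r)$ is holomorphic in $z$, is positive for real $z$, and satisfies
\[
|\partial_z\log\kappa(z,r)| \le \Lambda, \qquad
\int_0^\infty \kappa(z,r)e^{-x_jr}\,dr=(1+x_je^z)^{-\alpha} \quad (0 \le j \le D).
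\]
\end{lemma}

\begin{proof}
For $z \in \Sigma_{1/2}$ put $w=e^{-z}$ and $q=2w+1$. Then $\Re w \ge \frac78|w|$ and $|q| \ge 1$. For a large number $\beta$, put
\[
k_\beta(w,r)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)\beta^\alpha}\Big(1+\frac{wr}{\beta}\Big)^{-\alpha-\beta},
\qquad
k_\infty(w,r)=\frac{e^{-wr}}{\Gamma(\alpha)}.
\]
For $w>0$, multiplication by $w^\alpha r^{\alpha-1}$ turns these into a beta prime density and a gamma density. Moreover $k_\beta \to k_\infty$ as $\beta \to \infty$, uniformly when $wr$ is bounded. We look for $\kappa$ in the form
\[
\kappa(z,r)=w^\alpha r^{\alpha-1}\Big\{k_\beta(w,r)+e^{-qr}\sum_{m=0}^D p_m(w)\frac{(qr)^m}{\Gamma(\alpha+m)}\Big\}.
\]
For $x \ge 0$ define
\[
H(x)=\int_0^\infty r^{\alpha-1}(k_\infty-k_\beta)(w,r)\,e^{-xr}\,dr,
\qquad
J(x)=q^\alpha(1+x/q)^{\alpha+D}H(x).
\]
The required integral identities say exactly that the polynomial $\sum_m p_m(w)(1+x/q)^{D-m}$ agrees with $J$ at $x_0,\ldots,x_D$. This determines the $p_m$, which are holomorphic in $w$ and real for real $w$. Newton's interpolation formula gives
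\begin{equation}
\label{eq:newton}
\max_m|p_m(w)| \le C\max_{0 \le l \le D}|q|^l\,\big|J[x_0,\ldots,x_l]\big|,
\end{equation}
where the brackets denote divided differences. Here and in the rest of this proof, $C$ does not depend on $w$, $r$ or $\beta$.

We claim that the right side of \eqref{eq:newton} tends to zero as $\beta \to \infty$, uniformly in $w$. Suppose first that $|w| \le 1$, so that $|q| \le 3$. We have $H(0)=0$, because both terms integrate to $w^{-\alpha}$. For $j \ge 1$, $H(x_j) \to 0$ uniformly, by dominated convergence. The nodes are fixed and distinct, so the claim holds in this range.

Suppose next that $|w| \ge 1$, so that $|q| \le 3|w|$. For $l \le D$ and $x \ge 0$,
\[
|q|^{\alpha+l}|H^{(l)}(x)| \le 3^{\alpha+l}\int_0^\infty u^{\alpha+l-1}\,\big|(k_\infty-k_\beta)(w/|w|,u)\big|\,du.
\]
This tends to zero uniformly by dominated convergence, since $|k_\beta(w/|w|,u)| \le C(1+7u/(8\beta_0))^{-\beta_0}$ for $\beta \ge \beta_0=\alpha+D+1$. By Leibniz's rule, $|q|^l|J^{(l)}| \to 0$ uniformly on $[0,\max_j x_j]$. A divided difference of order $l$ is bounded by $\sup|J^{(l)}|/l!$, and the claim follows.

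For $\beta \ge 2\alpha$ we have $|1+wr/\beta|^{\alpha+\beta} \le e^{3|w|r/2}$, while $\Re q-\frac32|w| \ge \frac18|q|$. The second term in the braces, divided by the first, therefore has modulus at most
\[
C\max_m|p_m(w)|\,(1+|q|r)^De^{-|q|r/8}.
\]
Fix $\beta$ so large that this is always at most $\frac12$. Then $\kappa$ does not vanish and is positive for real $z$. The $z$-derivative of $\log(w^\alpha k_\beta)$ has modulus at most $2\alpha+\beta$. The remaining factor of $\kappa$ that depends on $z$ has a uniformly bounded logarithm on $\Sigma_{1/2}$, and Cauchy's estimate bounds the derivative of that logarithm on $\Sigma_{1/4}$.
\end{proof}

The next lemma is where short memory enters. The factors $1+b_i$ in it may be negative, and even unbounded below. What matters is that $\varepsilon$ does not depend on $m$.

\begin{lemma}
\label{lem:positive}
Suppose $\bar c=\sum_h|c(h)|<\infty$, and let $\Lambda \ge 1$. There is an $\varepsilon>0$ with the following property. Let $m \ge 1$, and let $V_1,\ldots,V_m,b_1,\ldots,b_m$ be holomorphic on $\Sigma_{1/4}$ and real on $\bR$, with $|V_i'(z)| \le \Lambda$ and $|b_i(z)| \le \varepsilon e^{\Lambda|\Re z|}$. Then
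\begin{equation}
\label{eq:positive}
\bE\Big[\prod_{i=1}^m e^{V_i(G_i)}\big(1+b_i(G_i)\big)\Big]>0.
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: removing the exponential growth.}
Put $\delta=1/(4\Lambda)$. On $\Sigma_\delta$ we have $|2\cosh\Lambda z| \ge \frac12e^{\Lambda|\Re z|}$. So
\[
W_i(z)=\log\Big(1+\frac{b_i(z)}{8\varepsilon\cosh\Lambda z}\Big)
\]
is holomorphic on $\Sigma_\delta$, is real on $\bR$, and satisfies $|W_i| \le 1$. By construction,
\[
e^{V_i}(1+b_i)=e^{V_i}+\sum_{\sigma=\pm1}\ \sum_{\tau=0,1}4\varepsilon(2\tau-1)\,e^{\sigma\Lambda z}\,e^{V_i+\tau W_i}.
\]

Call the four pairs $(\sigma,\tau)$ {\em marks}. A {\em configuration} $\omega$ assigns marks $(\sigma_i,\tau_i)$ to some of the sites $1,\ldots,m$; at unmarked sites we set $\sigma_i=\tau_i=0$. Write $s_j(\omega)=\Lambda\sum_i c(j-i)\sigma_i$. Expand the product in \eqref{eq:positive}, and apply to each term the Gaussian identity
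\[
\bE\big[e^{\Lambda\sum_i\sigma_iG_i}\Psi(G)\big]=e^{\frac{\Lambda}{2}\sum_j\sigma_js_j}\,\bE[\Psi(G+s)].
\]
The left side of \eqref{eq:positive} becomes $\bE[\sum_\omega \mu_G(\omega)]$, where for $g \in \bR^m$
\[
\mu_g(\omega)=e^{H_g(\omega)}\prod_{i \text{ marked}}4\varepsilon(2\tau_i-1),
\]
\[
H_g(\omega)=\frac{\Lambda}{2}\sum_j\sigma_js_j+\sum_j(V_j+\tau_jW_j)(g_j+s_j).
\]
We will show that $\sum_\omega\mu_g(\omega)>0$ for every $g$. Fix $g$ from now on.

\smallskip
{\em Step 2: the effect of one mark.}
Write $\xi \subset \omega$ if $\omega$ carries all the marks of $\xi$. Each function $f$ of the configuration has a unique expansion $f(\omega)=\sum_\xi\hat f(\xi)\one\{\xi \subset \omega\}$. Put $\|f\|=\sum_\xi|\hat f(\xi)|$. A product of two of these indicators is another such indicator or is zero, so the norm is submultiplicative. Note that $\|\sigma_i\|=4$ and $\|\tau_i\|=2$.

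There is a constant $K$, depending only on $c$ and $\Lambda$, such that
\begin{equation}
\label{eq:compose}
\|u(a+s_j)\| \le K\sup_{\Sigma_{\delta/2}}|u|
\end{equation}
for all $j$, all real $a$, and all bounded holomorphic $u$ on $\Sigma_{\delta/2}$. To prove this, choose $h_0$ with $4\Lambda\sum_{|h|>h_0}|c(h)| \le \delta/4$. Decompose according to the marks, or absence of marks, at the sites within distance $h_0$ of $j$. The indicators of the possible cases have norms summing to at most $9^{2h_0+1}$. In each case the function is $u(a'+s')$, where $a'$ is a real constant and $\|s'\| \le \delta/4$. Taylor expansion about $a'$ and Cauchy's estimates bound its norm by $2\sup|u|$. So $K=2 \cdot 9^{2h_0+1}$ will do.

Let $\Delta_{i,\sigma,\tau}(\omega)$ be the change in $H_g$ when the mark $(\sigma,\tau)$ is added at a site $i$ that is unmarked in $\omega$. We regard it as a function of the configuration at the other sites. With $h_j=\Lambda\sigma c(j-i)$,
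\[
\begin{split}
\Delta_{i,\sigma,\tau}={}&\Lambda\sigma s_i+\tfrac12\Lambda^2c(0)+\tau W_i(g_i+s_i+h_i)\\
&+\sum_j\big\{(V_j+\tau_jW_j)(g_j+s_j+h_j)-(V_j+\tau_jW_j)(g_j+s_j)\big\}.
\end{split}
\]
On $\Sigma_{\delta/2}$ we have $|V_j(z+h_j)-V_j(z)| \le \Lambda|h_j|$ and $|W_j(z+h_j)-W_j(z)| \le 2|h_j|/\delta$. By \eqref{eq:compose},
\[
\|\Delta_{i,\sigma,\tau}\| \le B:=5\Lambda^2\bar c+K+K\Lambda\bar c\,(\Lambda+4/\delta).
\]
Hence $\|\exp\Delta_{i,\sigma,\tau}\| \le e^B$. The constant $B$ does not depend on $m$, $g$ or $\varepsilon$, and we take $\varepsilon=e^{-B}/20$.

\smallskip
{\em Step 3: induction on the set of sites.}
For $N \subset \{1,\ldots,m\}$, let $Z_N$ be the sum of $\mu_g(\omega)$ over the configurations with all their marks in $N$. Let $\langle f\rangle_N$ be the corresponding sum of $f(\omega)\mu_g(\omega)$, divided by $Z_N$. We claim that $Z_N>0$ and that $|\langle f\rangle_N| \le \|f\|$ for all $f$. This is clear for $N=\emptyset$.

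Assume the claim for all proper subsets of $N$. For any $i \in N$, with $N'=N \setminus \{i\}$,
\[
Z_N=Z_{N'}\Big(1+\sum_{\sigma,\tau}4\varepsilon(2\tau-1)\langle\exp\Delta_{i,\sigma,\tau}\rangle_{N'}\Big)
\ge Z_{N'}(1-16\varepsilon e^B)=\tfrac15Z_{N'}>0.
\]
It remains to check that $|\langle\one\{\xi \subset \omega\}\rangle_N| \le 1$ for each $\xi$. This is trivial if $\xi$ is empty or has a mark outside $N$. Otherwise, choose for $i$ a site at which $\xi$ has a mark $(\sigma,\tau)$, and let $\xi'$ be $\xi$ with that mark removed. Then
\[
Z_N\,|\langle\one\{\xi \subset \omega\}\rangle_N|
=4\varepsilon Z_{N'}\,|\langle\one\{\xi' \subset \omega\}\exp\Delta_{i,\sigma,\tau}\rangle_{N'}|
\le \tfrac15Z_{N'} \le Z_N.
\]
This proves the claim, and the case $N=\{1,\ldots,m\}$ proves the lemma.
\end{proof}

We can now construct the competing rates.

\begin{proposition}
\label{prop:mimic}
Suppose the rates \eqref{eq:rates} have short memory. There is an $\eta>0$ with the following property. If $y_0=y_0'=0$, and $y_j$ and $y_j'$ are within $\eta$ of $x_j$ for $1 \le j \le D$, then there is a stationary mixing rate sequence $(R_i')$ such that
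\begin{equation}
\label{eq:mimic}
\bE\Big[\prod_{i=1}^m\exp(-y'_{j_i}R_i')\Big]=\bE\Big[\prod_{i=1}^m\exp(-y_{j_i}R_i)\Big]
\end{equation}
for all $m$ and all $j_1,\ldots,j_m \in \{0,\ldots,D\}$.
\end{proposition}

\begin{proof}
Take $\kappa$ and $\Lambda$ from Lemma \ref{lem:kernel}. In this proof, $C$ denotes constants that are uniform for all small $\eta$. For $z \in \Sigma_{1/4}$ put
\[
e_j(z)=(1+y_je^z)^{-\alpha}-\int_0^\infty\kappa(z,r)e^{-y_j'r}\,dr.
\]
The bound on $\partial_z\log\kappa$ gives $|\kappa(z,r)| \le e^{\Lambda/4}\kappa(\Re z,r)$, so $\int|\kappa(z,r)|\,dr \le e^{\Lambda/4}$. The functions $e_j$ are holomorphic, and $e_0=0$. For $y$ near $x_j>0$, the $y$-derivatives of $e^{-yr}$ and of $(1+ye^z)^{-\alpha}$ are bounded uniformly in $r$ and $z$. Comparing both terms of $e_j$ with their common value at $x_j$, we get $|e_j(z)| \le C\eta$.

The functions $e^{-x_jr}$ are linearly independent on $[1,2]$. For small $\eta$, the Gram matrix of the functions $e^{-y_j'r}$ on $[1,2]$ therefore has a uniformly bounded inverse. So there are real functions $\psi_0,\ldots,\psi_D$, bounded by $C$ and vanishing outside $[1,2]$, with $\int\psi_l(r)e^{-y_j'r}\,dr=\one\{j=l\}$. Define
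\[
\kappa'(z,r)=\kappa(z,r)+\sum_{l=0}^De_l(z)\psi_l(r).
\]
Then
\begin{equation}
\label{eq:match}
\int_0^\infty\kappa'(z,r)e^{-y_j'r}\,dr=(1+y_je^z)^{-\alpha}, \qquad 0 \le j \le D.
\end{equation}
For $r \in [1,2]$ we have $|\kappa(z,r)| \ge \kappa(0,r)e^{-\Lambda|z|} \ge C^{-1}e^{-\Lambda|\Re z|}$. It follows that, for all $r>0$,
\begin{equation}
\label{eq:relative}
\kappa'(z,r)=\kappa(z,r)\big(1+b_r(z)\big), \qquad |b_r(z)| \le C\eta\,e^{\Lambda|\Re z|}.
\end{equation}

Choose $\eta$ so that $C\eta$ is at most the $\varepsilon$ of Lemma \ref{lem:positive}. That lemma, with $V_i=\log\kappa(\cdot,r_i)$ and $b_i=b_{r_i}$, shows that
\[
\rho_m(r_1,\ldots,r_m)=\bE\Big[\prod_{i=1}^m\kappa'(G_i,r_i)\Big]
\]
is positive for all $m$ and all $r_1,\ldots,r_m>0$. Since $\int|\kappa'(g,r)|\,dr$ is bounded in $g \in \bR$, Fubini's theorem applies. The case $j=0$ of \eqref{eq:match} shows that the $\rho_m$ are probability densities, and that integrating out the first or the last variable of $\rho_m$ gives $\rho_{m-1}$. They therefore define a stationary sequence $(R_i')$. By \eqref{eq:match}, both sides of \eqref{eq:mimic} equal $\bE[\prod_i(1+y_{j_i}e^{G_i})^{-\alpha}]$.

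Finally, for bounded measurable functions $u_i$ and any finite set of indices,
\[
\bE\Big[\prod_iu_i(R_i')\Big]=\bE\Big[\prod_i\bar u_i(G_i)\Big], \qquad \bar u_i(g)=\int_0^\infty u_i(r)\kappa'(g,r)\,dr,
\]
and the $\bar u_i$ are bounded. Since $c(h) \to 0$, the sequence $G$ is mixing, and so $R'$ is mixing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Insert the spectral decomposition of $Q$ into each transition matrix and sum over the unobserved states. For $t \in L$ this gives
\[
p_{(T,t,Q)}(\chi \mid r)=\sum_{j=0}^Da_j(\chi)\,e^{-\lambda_j(t)r}.
\]
The coefficients $a_j(\chi)$ do not depend on $t$ or $r$. The $\lambda_j$ are the distinct restrictions to $L$ of the linear forms $\sum_e\gamma_et_e$, where each $\gamma_e$ is an eigenvalue of $-Q$. One of them, $\lambda_0$, is zero, and the others are positive at positive $t$.

Exclude the proper subspaces of $L$ on which two of the $\lambda_j$ agree. For any remaining positive $t$, apply Proposition \ref{prop:mimic} with $x_j=y_j=\lambda_j(t)$ and $y_j'=\lambda_j(t')$. The probability of any $m$ consecutive columns is, in both models, the same linear combination of the expectations in \eqref{eq:mimic}. The two alignments thus have the same distribution.
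\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Code the states as $\pm1$. At rate $r$, the product of the states over a set $I$ of taxa has mean zero if $|I|$ is odd. If $|I|$ is even, the mean is $\exp(-2r\,l_I)$, where $l_I$ is the total length of the edges that have an odd number of members of $I$ on each side \cite[Chapter 8]{SS03}. By Fourier inversion, the pattern probabilities are linear combinations of these exponentials, with coefficients that do not depend on the tree.

Choose positive numbers $t_a^0$, one for each taxon, whose subset sums are all distinct. Take for the $x_j$ the numbers $2\sum_{a \in I}t_a^0$ with $|I|$ even. If the pendant lengths are close to $t^0$ and the interior lengths are small, then $2l_I$ is close to the corresponding $x_j$, whatever the topology. Now apply Proposition \ref{prop:mimic} as in part (b).
\end{proof}

\medskip
\noindent
{\bf Remark.} The construction also limits how fast anything can be learned under long memory, because \eqref{eq:match} and \eqref{eq:relative} do not involve the covariance. Let $t$ be generic as in (b), and put $M=2\sqrt{c(0)\log k}$. For a suitable constant $C$ and large $k$, if $t' \in L$ and $|t'-t| \le \exp(-C\sqrt{\log k})$, then \eqref{eq:relative} shows that $\kappa'(g,\cdot)$ is a probability density whenever $|g| \le M$. Given $G$, draw the $R_i'$ independently from $\kappa'(G_i,\cdot)$ when $|G_i| \le M$, and set $R_i'=1$ otherwise. The first $k$ columns of the two models are then within total variation distance $k\,\bP\{|G_0|>M\} \le 2/k$. A confidence set that is valid for all rate sequences must therefore contain each such $t'$ with probability at least $1-\varepsilon-2/k$.

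\section{Conclusions and Future Research}
\label{section:conclusion}

For gamma rates with a lognormal regional factor and generic edge-lengths, divergence times can be identified without assumptions on the competing rates if and only if the true rates have long memory. The ambiguity found by Evans and Warnow persists on trees of every size and under regional correlation of any strength, provided the covariances are summable. An arbitrarily faint regional factor with non-summable covariances removes it, and removes the topological ambiguity of Steel, Sz\'ekely and Hendy as well.

The information responsible lies in the order of the columns. Under the two regimes the frequencies of the site patterns can have identical limits, so a method that uses only those frequencies cannot exploit it. An estimate based on pattern frequencies can, however, be checked against the confidence sets of Theorem \ref{thm:confidence}.

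Three questions remain. We have not determined the optimal speed of convergence when $c(h)$ decays like a power of $h$; the last remark gives only a lower bound. Our short memory construction is local, and we do not know how large the set of compatible dates is, or how it contracts as $\sum_h|c(h)|$ grows. Finally, that construction uses the gamma factor, and it would be good to know whether the same threshold is sharp for purely lognormal rates.

\end{document}
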